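# Computational Limits of Distribution-Free Novelty Detection for Hierarchical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent observations, conformal calibration gives any anomaly score distribution-free control of the false discovery rate (FDR) at almost no computational cost. We show that, under average-case hardness assumptions, this principle fails for outlying units inside the groups of a high-dimensional hierarchical dataset. Consider a Gaussian random-effects model whose rare outliers lie near a group-specific hyperplane. For groups of sufficiently large polynomial size, principal component analysis finds the outliers, and an exponential-time conformal procedure reports them with finite-sample, distribution-free FDR control. Yet if continuous learning with errors is hard, every efficient procedure with that guarantee at level $\alpha$ makes any discovery at all with probability at most $\alpha+o(1)$, for all polynomial sample sizes. For $k$-sparse mean shifts, in a regime with subpolynomial signal strength and subpolynomially many reference groups, a bipartite planted clique conjecture makes $k^2$ the critical group size for efficient distribution-free detection. Any exponent above one suffices if either requirement is dropped. Finally, for binary measurements and polynomial-size circuits, we determine unconditionally the threshold level above which a given detector can be calibrated efficiently.

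**Keywords:** novelty detection, hierarchical structure, conformal inference, statistical–computational gap.

## 1 Introduction

Novelty detection compares new observations with a trusted reference sample and singles out those that do not belong. Conformal inference has become a standard way to attach an error guarantee to this task, because it works around any score. Ranking the test scores among the reference scores and applying the procedure of Benjamini & Hochberg (1995) controls the false discovery rate (FDR) for every reference distribution (Bates et al., 2023; Marandon et al., 2024). Once a good score can be computed, the guarantee costs little more than sorting.

Many datasets consist of units nested in groups, such as cells in battery modules. Conformal methods extend to this structure (Lee et al., 2023; Lee & Ren, 2025), and Kim & Cho (2026) developed them for novelty detection. Their group-level procedures keep the freedom to choose the score. Their unit-level procedures do not, because a unit is judged against its own group, whose other members may be outliers. The unit-level guarantee therefore assumes that the scores are stable when the outliers are replaced by inliers (their condition (8)). Khazem (2026) needs a similar dominance assumption to localize defects in images, and observes FDR violations for scores that mix information across the image. This raises the question whether a better calibration method could remove such assumptions and again work around any efficient detector.

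In this paper we show that, under established hardness assumptions, no efficient method can. We prove three results.

First, we consider the Gaussian random-effects inliers used by Kim & Cho (2026), with rare outliers that lie near a group-specific hyperplane. As the dimension grows, with groups of sufficiently large polynomial size, an efficient detector has vanishing FDR and power tending to one. An exponential-time conformal procedure reports the same units with finite-sample, distribution-free FDR control. However, if continuous learning with errors (CLWE) is hard, no efficient distribution-free procedure does asymptotically better than rejecting everything with probability $\alpha$ (Theorem 3.1). This holds for all polynomial sample sizes, even if the procedure is given an almost exact upper bound on the outlier rate.

Second, a barrier also appears for ordinary mean shifts affecting $k$ features. We work in a regime with subpolynomial signal strength and subpolynomially many reference groups. Under a bipartite planted clique conjecture, efficient distribution-free detection with groups of size $k^c$ is impossible for $c<2$. It is possible for $c>2$, and $c>1$ suffices if either efficiency or distribution-free validity is dropped (Theorem 3.2).

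Third, we show that the mechanism behind these bounds is the only one. For binary measurements, polynomial-size circuits and polynomially many groups, the threshold level for efficient calibration of a detector equals its largest marginal FDR over models that are computationally indistinguishable from the true one (Theorem 4.1).

Earlier lower bounds for FDR-controlled novelty detection, such as those of Mary & Roquain (2022) and Khazem (2026), reflect a lack of information. In our examples the information is present and the outliers are easy to find. What is hard is justifying the findings without a model. Our arguments build on reductions for statistical problems (Berthet & Rigollet, 2013; Brennan & Bresler, 2020), and on the idea of proving that a property is hard to certify by planting an undetectable violation (Wang et al., 2016; Bandeira et al., 2020). Testable learning (Rubinfeld & Vasilyan, 2023) asks a related question about distributional assumptions in classification. The closest technical antecedent is the statistical-query lower bound of Diakonikolas et al. (2023) for detecting mass on a hidden hyperplane. To our knowledge, no computational lower bound was previously known for distribution-free novelty detection in hierarchical data.

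Section 2 sets up the problem and gives one tool for upper bounds and one for lower bounds. Section 3 states the two barriers, Section 4 the characterization, and Section 5 discusses their scope. All proofs are in the appendix.

## 2 Distribution-free novelty detection for hierarchical data

We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$ and $x\vee y=\max\{x,y\}$. The $N(0,\sigma^2)$ density is $\varphi_\sigma$, and $\varphi=\varphi_1$. Inequalities between measures are meant setwise. The letter $C$ denotes constants that do not depend on the dimension.

### 2.1 Problem setup

We observe $n$ reference groups and $m$ test groups $Z_i=(X_{i,1},\dots,X_{i,K})\in\mathcal X^K$. A *model* is the law $\Pi$ of a triple $(P_0,P_1,\pi_1)$, consisting of an inlier distribution, an outlier distribution and an outlier rate. Each group draws its own triple, independently of the others. Given its triple:

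- a reference group $Z_i$, $i\in[n]$, consists of $K$ independent draws from $P_0$;
- each unit of a test group $Z_{n+i}$, $i\in[m]$, is independently an outlier drawn from $P_1$ with probability $\pi_1$, and otherwise an inlier drawn from $P_0$.

This is the setting of Kim & Cho (2026) with random labels. A procedure that is valid for every fixed labelling is also valid when labels are drawn at a constant rate, as they are in the models of Section 3. We allow $P_0$ and $P_1$ to be dependent, as they are in the simulations of Kim & Cho (2026), where they share a random effect.

Let $\mathcal H_0,\mathcal H_1\subseteq[m]\times[K]$ index the inliers and the outliers. For a possibly randomized rejection set $\mathcal R$, define

$$
\mathrm{FDR}_\Pi(\mathcal R)=\mathbb E_\Pi\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1},\qquad
\mathrm{Power}_\Pi(\mathcal R)=\mathbb E_\Pi\frac{|\mathcal R\cap\mathcal H_1|}{|\mathcal H_1|\vee1}.
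$$

Let $\mathfrak M(\rho)$ be the class of models with $\pi_1\le\rho$ almost surely. A procedure is *distribution-free at level $\alpha$ on $\mathfrak M(\rho)$* if its FDR is at most $\alpha$ throughout this class. Models are indexed by a growing dimension, which we usually suppress. A procedure is *consistent* under $\Pi$ if its FDR tends to zero and its power tends to one. The level $\alpha\in(0,1)$ is fixed.

### 2.2 Hardness assumptions

An algorithm is *efficient* if it is a family of randomized circuits of size polynomial in the dimension. This includes all polynomial-time algorithms and permits unlimited precomputation from the model parameters. The efficient procedures that we construct in Section 3 are ordinary polynomial-time algorithms.

Real inputs are read to polynomially many bits. As is customary, we describe reductions with exact real arithmetic and exact continuous random variables; polynomial precision makes the rounding error negligible. The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities.

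**Assumption 2.1** (CLWE). *Fix any $c\ge1$. Let $u$ be uniform on the unit sphere of $\mathbb R^D$. Consider independent samples $(x,z)$ with $x\sim N(0,I_D)$, where either*

$$
z=\sqrt D\,\langle u,x\rangle+e \bmod 1,\quad e\sim N(0,D^{-2c})\qquad\text{(planted case)},
$$

*or $z$ is uniform on $[0,1)$ and independent of $x$ (null case). Every efficient test using polynomially many samples has advantage $D^{-\omega(1)}$.*

Bruna et al. (2021) introduced this problem. They showed that an efficient solution would give efficient quantum algorithms for approximating worst-case lattice problems within polynomial factors. Their result covers frequencies of at least $2\sqrt D$ with a polynomially bounded ratio of frequency to noise. In their normalization, our frequency is $\sqrt{2\pi D}$ and our noise is $\sqrt{2\pi}D^{-c}$. Gupte et al. (2022) base the hardness of CLWE on that of ordinary learning with errors.

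**Assumption 2.2** (Partitioned bipartite planted clique). *Let $\kappa B$ and $d$ be polynomially related, with $\kappa=o(B)$ and $k=o(\sqrt d)$. In the null case, a $\kappa B\times d$ matrix has independent fair bits as entries. In the planted case, one row is chosen uniformly in each of $\kappa$ consecutive blocks of $B$ rows, a $k$-subset of columns is chosen uniformly, and the corresponding entries are set to one. Every efficient test has advantage $o(1)$.*

This is the $k$-BPC conjecture of Brennan & Bresler (2020, Conjecture 2.3), taken here against circuits and in its vanishing-advantage form. Theorem 3.1 uses only Assumption 2.1, and Theorem 3.2 uses only Assumption 2.2.

### 2.3 Conformal calibration with a certificate

A *detector* is a map $\psi$ that assigns to each group $z\in\mathcal X^K$ a set of suspicious units $\psi(z)\subseteq[K]$. Its uncalibrated output is $\mathcal R_\psi=\{(i,j):j\in\psi(Z_{n+i})\}$.

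**Definition 2.1** (Certificate). *Suppose $|\psi|\le s$, where $s\ge1$. A function $g:\mathcal X^K\to[0,s]$ is a certificate for $\psi$ if*

$$
|\{j\in\psi(z):z_j=y_j\}|\le g(y)\qquad\text{for all }y,z\in\mathcal X^K. \tag{1}
$$

Thus $g(y)$ bounds the number of untouched units of a clean group $y$ that can be flagged, whatever is done to its other units.

> **Algorithm 1** Certified unit-level novelty detection
>
> **Input:** reference and test groups, detector $\psi$, certificate $g$, bound $s$, level $\alpha$.
>
> 1. Compute $\mathcal R_\psi$.
> 2. Compute $\hat g=\{s+\sum_{i=1}^n g(Z_i)\}/(n+1)$.
>
> **Output:** $\mathcal R=\mathcal R_\psi$ if $m\hat g\le\alpha|\mathcal R_\psi|$, and $\mathcal R=\emptyset$ otherwise.

**Lemma 2.1.** *(i) Algorithm 1 has FDR at most $\alpha$ in every model, for all $n,m,K$.*

*(ii) Suppose that under $\Pi$ the outlier rate is a nonrandom $\varepsilon$ with $\varepsilon K\to\infty$, and that $s=\lceil\varepsilon K\rceil$. If*

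$$
\mathbb E_\Pi\, g(Z_1)=o(s),\qquad \mathbb E_\Pi|\psi(Z_{n+1})|=(1-o(1))s, \tag{2}
$$

*then $\mathcal R_\psi$ is consistent. If also $n\ge1/\alpha$, then Algorithm 1 is consistent.*

Part (i) applies a conformal e-value (Vovk, 2025) to the null version of a test group, as in Kim & Cho (2026) and Khazem (2026). The deterministic inequality (1) takes the place of their distributional assumptions. The difficulty is that $g$ may be much harder to compute than $\psi$.

### 2.4 Masking

Our lower bounds construct a second model that generates the same test data, but under which every unit is almost certainly an inlier.

**Lemma 2.2.** *Let $(P_0,P_1,\pi_1)\sim\Pi$ and $G=(1-\pi_1)P_0+\pi_1P_1$. Suppose that a jointly defined random distribution $P_0'$ and numbers $\rho,\delta\in(0,1)$ satisfy*

$$
(1-\delta)\,G\le(1-\rho)\,P_0'\le G\qquad\text{almost surely}. \tag{3}
$$

*Let $\Pi'\in\mathfrak M(\rho)$ be the law of $(P_0',P_1',\rho)$, where $P_1'=\{G-(1-\rho)P_0'\}/\rho$. Assume that $\delta\to0$, that the test data of $\Pi$ can be sampled efficiently, and that every efficient test between the reference data of $\Pi$ and $\Pi'$ has advantage $o(1)$. Then every efficient procedure satisfies*

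$$
\mathrm{FDR}_{\Pi'}(\mathcal R)\ge\mathbb P_\Pi(\mathcal R\ne\emptyset)-o(1). \tag{4}
$$

The hypotheses pull in opposite directions. By (3), $P_0'$ must agree with the contaminated law $G$ up to a uniform factor $1+o(1)$. Nevertheless it must look clean to every efficient test, although $G$ itself is visibly contaminated.

## 3 Computational barriers to unit-level detection

### 3.1 Gaussian random effects

Let $W\sim\mathrm{Unif}([-3,3]^d)$, and let $v$ be an independent uniform unit vector in $\mathbb R^d$. Consider the model

$$
P_0=N(W,I_d),\qquad P_1=N\big(W+\theta v,\ I_d-(1-\beta^2)vv^\top\big),\qquad \pi_1=\varepsilon, \tag{5}
$$

with $\varepsilon=d^{-a}$ and $\beta=d^{-b}$. The outliers describe a stuck reading: one linear combination of the features is pinned $\theta$ standard deviations from the group centre, up to a small error $\beta$.

**Theorem 3.1.** *Fix $0<a<b$, $\theta\ge2$ and $\eta>0$. Let $\Pi$ be the model (5), and let $n,m,K$ be bounded by a polynomial in $d\to\infty$.*

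*(i) If $K\ge d^c$ for some fixed $c>2+4a$, there is an efficient detector $\psi$ such that $\mathcal R_\psi$ is consistent under $\Pi$.*

*(ii) If in addition $n\ge1/\alpha$, this detector has a certificate, computable in exponential time, for which Algorithm 1 is consistent under $\Pi$.*

*(iii) Under Assumption 2.1, there is a model $\Pi'\in\mathfrak M((1+\eta)\varepsilon)$ such that every efficient procedure satisfies (4). Consequently, every efficient procedure that is distribution-free at level $\alpha$ on $\mathfrak M((1+\eta)\varepsilon)$ has*

$$
\mathrm{Power}_\Pi(\mathcal R)\le\mathbb P_\Pi(\mathcal R\ne\emptyset)\le\alpha+o(1).
$$

The bound in (iii) is attained by ignoring the data and rejecting everything with probability $\alpha$. It holds for arbitrarily large $b$, so the likelihood ratio at a typical outlier may exceed any prescribed power of $d$. The procedure in (ii) is valid for every outlier rate, whereas the procedures in (iii) need only be valid for rates up to, say, $1.01\varepsilon$.

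A single model $\Pi'$ defeats all efficient procedures: any of them that has power tending to one under $\Pi$ has FDR tending to one under $\Pi'$. This covers the split, full and group-wise regimes of Kim & Cho (2026) with any efficient score. An efficient preliminary check of their stability condition cannot help, because the check followed by the procedure is again an efficient procedure.

The barrier is specific to the unit level. The group score $|\psi(Z)|$ is efficient, and by (1) and (2) it separates test groups from reference groups. Ordinary conformal calibration of this score therefore identifies the contaminated groups.

In $\Pi'$, each clean group already contains a thin layer of mass about $\varepsilon$ at the location of the outliers of $\Pi$. That mass is taken from a wider surrounding layer, and a small correction removes the low frequencies of the perturbation. We show that the resulting law is indistinguishable from a Gaussian. The outliers of $\Pi'$ refill the surrounding layer, where they are too sparse to be identified. Their presence makes the thin layer visible, so the detector flags inliers.

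### 3.2 Sparse mean shifts

Let $k\to\infty$ and $d=k^3$. Let $v=\mathbf 1_S/\sqrt k$, where $S$ is a uniform $k$-subset of $[d]$. Consider the model

$$
P_0=N(0,I_d),\qquad P_1=N(\theta v,I_d),\qquad\pi_1=\varepsilon, \tag{6}
$$

in the regime

$$
\theta=k^{o(1)},\qquad \varepsilon\theta^2\to\infty,\qquad\varepsilon\theta\log k\to0. \tag{7}
$$

An example is $\theta=\log^3k$ and $\varepsilon=\log^{-5}k$.

**Theorem 3.2.** *Let $\Pi$ be the model (6) in the regime (7). Let $K=\lceil k^c\rceil$ for a fixed $c>0$, let $1/\alpha\le n\le k^{o(1)}$, and let $m$ be polynomially bounded.*

*(i) If $c>1$, there is an efficient detector $\psi$ such that $\mathcal R_\psi$ is consistent under $\Pi$. It has a certificate, computable in exponential time, for which Algorithm 1 is consistent.*

*(ii) If $c>2$, it has an efficient certificate for which Algorithm 1 is consistent.*

*(iii) If $c<2$ and Assumption 2.2 holds, there is a model $\Pi'\in\mathfrak M(2\varepsilon\theta\log k)$ such that every efficient procedure satisfies (4). Consequently, for every fixed $\rho>0$, an efficient procedure that is distribution-free at level $\alpha$ on $\mathfrak M(\rho)$ has $\mathbb P_\Pi(\mathcal R\neq\emptyset)\le\alpha+o(1)$.*

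The inliers in (6) have no group effect. The quadratic group size is thus the cost of allowing for group effects that happen to be absent. The reduction in (iii) adapts the Bernoulli rotations that Brennan & Bresler (2020) use for imbalanced sparse Gaussian mixtures. What we add is the link to FDR control through Lemma 2.2, together with the matching procedures.

## 4 Detectors that can be calibrated efficiently

Both lower bounds exhibit an indistinguishable model in which the detector fails. We now show that nothing else can prevent efficient calibration.

Let $\mathcal X=\{0,1\}^d$, let $K$ be polynomial in $d$, and let $\Pi\in\mathfrak M(\rho)$. Write $Y$ for a reference group, $Z$ for a test group, and $A\subseteq[K]$ for the inliers of $Z$. Let $\psi$ be an efficient deterministic detector with $\mathbb E_\Pi|\psi(Z)|\ge1$.

Write $\Pi'\approx\Pi$ if every efficient test has advantage $d^{-\omega(1)}$ between the two laws of $Y$, and also between the two laws of $Z$. Define

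$$
\alpha^*=\sup_{\Pi'\in\mathfrak M(\rho),\ \Pi'\approx\Pi}\ \limsup_{d\to\infty}\ \frac{\mathbb E_{\Pi'}|\psi(Z)\cap A|}{\mathbb E_{\Pi'}|\psi(Z)|}.
$$

**Definition 4.1** (Efficient calibration). *An efficient calibration of $\psi$ at level $\alpha$ is an efficient procedure $\mathcal R$ that is distribution-free at level $\alpha$ on $\mathfrak M(\rho)$ for all large $d$ and satisfies $\mathbb P_\Pi(\mathcal R=\mathcal R_\psi)\to1$.*

**Theorem 4.1.** *Let $n$ and $m$ be polynomially bounded in $d$.*

*(i) If $\alpha>\alpha^*$, there is a constant $C$ such that an efficient calibration exists whenever $n\wedge m\ge d^C$. For suitable efficient functions $g_0,g_1$ and a threshold $t$, it outputs $\mathcal R_\psi$ when*

$$
\frac1n\sum_{i=1}^n g_0(Z_i)+\frac1m\sum_{i=1}^m g_1(Z_{n+i})\le t,
$$

*and $\emptyset$ otherwise.*

*(ii) If $\alpha<\alpha^*$ and $m/K^2\to\infty$, no efficient calibration exists.*

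No hardness assumption is needed here. Part (i) says that a single diagnostic protects the detector against all models at once. Its proof uses the minimax and sampling argument behind the hard-core lemma (Impagliazzo, 1995) and computational entropy (Barak et al., 2003).

## 5 Discussion

Under the stated hardness assumptions, the separation between designing a score and controlling its errors does not survive the passage from groups to units. A unit-level method that works around every efficient detector must rely on an assumption beyond the hierarchical model, or spend superpolynomial time. Conditions such as those of Kim & Cho (2026) and Khazem (2026) can therefore not be removed in general by a better efficient calibration step. A constructive alternative is to design the detector together with an efficient certificate, which attains the optimal exponent in Theorem 3.2.

Our results have several limits. The barriers are asymptotic in the dimension and the group size, and do not address small fixed groups such as battery modules of eleven cells. The hard models let the inlier and outlier distributions of a group be dependent. For mean shifts we prove a quadratic barrier; we do not know whether a barrier at every polynomial group size holds for shifts far above the oracle detection threshold. Finally, the diagnostic in Theorem 4.1 depends on $\Pi$, and the proof gives no efficient way to learn it from data.

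## A Proofs

### A.1 Proof of Lemma 2.1

*Proof.* (i) Obtain $Z^*_{n+i}$ from $Z_{n+i}$ by replacing each outlier with a fresh draw from the group's inlier distribution. Then $Z_1,\dots,Z_n,Z^*_{n+i}$ are independent and identically distributed. By (1),

$$
|\mathcal R_\psi\cap\mathcal H_0|\le\sum_{i=1}^m g(Z^*_{n+i}). \tag{A1}
$$

Whenever the output is nonempty, $|\mathcal R|\ge m\hat g/\alpha$. Since $g\le s$, and with the convention $0/0=0$,

$$
\mathrm{FDR}\le\frac\alpha m\sum_{i=1}^m\mathbb E\frac{g(Z_{n+i}^*)}{\hat g}
\le\frac\alpha m\sum_{i=1}^m\mathbb E\frac{(n+1)\,g(Z^*_{n+i})}{g(Z^*_{n+i})+\sum_{l=1}^n g(Z_l)}\le\alpha,
$$

where the last step is exchangeability.

(ii) The ratio $|\mathcal R_\psi|/(ms)$ is at most one and its mean tends to one, so it tends to one in probability. By (A1) and (2), $|\mathcal R_\psi\cap\mathcal H_0|=o_P(ms)$. Also $|\mathcal H_1|/(ms)\to1$ in probability. Hence $\mathcal R_\psi$ is consistent.

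If $n\ge1/\alpha$, then $\hat g/s\le\alpha/(1+\alpha)+o_P(1)$. Algorithm 1 therefore outputs $\mathcal R_\psi$ with probability tending to one. $\square$

### A.2 Proof of Lemma 2.2

*Proof.* By (3), $P_1'$ is a probability measure, and $(1-\rho)P_0'+\rho P_1'=G$. Thus the test data have the same law under $\Pi$ and $\Pi'$.

Under $\Pi'$, condition on all triples, all measurements and the randomness of the procedure. A test unit with value $x$ is then an inlier with probability $(1-\rho)(dP_0'/dG)(x)\ge1-\delta$. Therefore

$$
\mathrm{FDR}_{\Pi'}(\mathcal R)\ge(1-\delta)\,\mathbb P_{\Pi'}(\mathcal R\ne\emptyset).
$$

Reference and test data are independent in both models. Given reference data, we can simulate the test data, run the procedure, and accept if $\mathcal R\neq\emptyset$. This test is efficient, so $\mathbb P_{\Pi'}(\mathcal R\ne\emptyset)=\mathbb P_\Pi(\mathcal R\ne\emptyset)+o(1)$. $\square$

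### A.3 Proof of Theorem 3.1

*Proof of (i) and (ii).* Put $h=\varepsilon/\log d$ and $s=\lceil\varepsilon K\rceil$. Given a group $z$, let $\hat v$ be a leading unit eigenvector of its sample covariance matrix. Find a closed interval of length $h$ containing as many of the projections $\langle\hat v,z_j\rangle$ as possible. Let $\psi(z)$ consist of the units in this interval, keeping the first $s$ if there are more. Then

$$
g(y)=s\wedge\max_{\|u\|=1,\ t\in\mathbb R}\big|\{j:\langle u,y_j\rangle\in[t,t+h]\}\big|
$$

is a certificate. It can be computed in exponential time by solving one quadratic feasibility problem for each subset of units. It remains to verify (2).

A slab of width $h$ has probability at most $h$ under $N(W,I_d)$, and slabs have VC dimension $O(d)$. The uniform law of large numbers (Vershynin, 2018, Theorem 8.3.23) gives

$$
\mathbb E\,g(Z_1)\le K\big(h+C\sqrt{d/K}\big)=o(s).
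$$

Now condition on $(W,v)$ in a test group. After centring, the units are independent and sub-Gaussian, with a constant depending only on $\theta$. Their covariance is

$$
I_d+\varepsilon\{(1-\varepsilon)\theta^2+\beta^2-1\}vv^\top,
$$

whose leading eigengap is at least $\varepsilon$ for large $d$. The sample covariance has error $O_P(\sqrt{d/K})$ in operator norm, so the Davis–Kahan theorem gives $\|(I_d-vv^\top)\hat v\|=O_P(\varepsilon^{-1}\sqrt{d/K})$ (Vershynin, 2018, Theorems 4.7.1 and 4.5.5).

An outlier can be written as $X=W+\theta v+\beta\zeta v+(I_d-vv^\top)U$, with $\zeta$ and $U$ standard Gaussian. Since $K$ is polynomial, with probability tending to one all outliers in the group have $|\zeta|\le\log d$ and $\|U\|\le2\sqrt d$. Simultaneously for all of them,

$$
|\langle\hat v,X-W-\theta v\rangle|\le\beta\log d+O_P\big(d/(\varepsilon\sqrt K)\big)=o_P(h),
$$

because $b>a$ and $c>2+4a$. With probability tending to one, a single interval of length $h$ thus contains all $(1+o_P(1))s$ outliers. This proves (2), and Lemma 2.1 applies. $\square$

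*Proof of (iii).* We construct $P_0'$ as the output law of a rejection sampler run on CLWE samples. Rejection sampling on the label is due to Bruna et al. (2021), and Diakonikolas et al. (2022) mix over periods to smooth the output. Here the mixture must be designed to give the uniform bounds (3). Throughout, $d$ is large.

Along $v$, the likelihood ratio of outliers to inliers is

$$
L(y)=\frac{\varphi_\beta(y-\theta)}{\varphi(y)}=\Lambda\,\varphi_\sigma(y-\mu),\qquad \sigma^2=\frac{\beta^2}{1-\beta^2},\quad\mu=\frac{\theta}{1-\beta^2}.
$$

Since $\int\varphi L=1$, we have $\Lambda=1/\varphi_{\sqrt{1+\sigma^2}}(\mu)\to1/\varphi(\theta)$. Set

$$
\lambda=\varepsilon\Lambda,\qquad w=\varepsilon^{1/2},\qquad D=\lceil\varepsilon^{-1/4}\rceil,\qquad\Omega=d/\sigma,\qquad\varsigma=\sigma/\sqrt2 .
$$

Then $\lambda/w=O(\sqrt\varepsilon)$ and $w^2D^3\to0$, and $D$ and $d$ are polynomially related. We use Assumption 2.1 in dimension $D$, with a noise exponent $c_0$ so large that $D^{-c_0}\le\varsigma$.

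**Step 1: samples at every frequency in $[D,\Omega]$.** Given $\omega\in[D,\Omega]$, we efficiently produce a pair $(x,z)$ with $x\sim N(0,I_D)$. In the null case $z$ is uniform and independent of $x$. In the planted case,

$$
z=\omega\big(\langle u,x\rangle-\mu+\varsigma\zeta\big)\bmod1,\qquad\zeta\sim N(0,1)\text{ independent of }x. \tag{A2}
$$

Let $\ell=\lceil\omega^2/D\rceil\ge D$ and $r^2=\omega^2/(\ell D)\in(1-1/D,1]$. From $\ell$ fresh samples form $\bar x=\ell^{-1/2}\sum_j x_j$ and $\bar z=\sum_j z_j \bmod 1$. Keep the pair with probability $\exp\{-(r^{-2}-1)\|\bar x\|^2/2\}$, and otherwise repeat. A pair is kept with probability $r^D\ge1/2$, and then $x=\bar x/r\sim N(0,I_D)$.

In the planted case, $\bar z=\omega\langle u,x\rangle+e\bmod 1$, where $e$ is an independent centred Gaussian of variance $\ell D^{-2c_0}\le\omega^2\varsigma^2$. Adding independent Gaussian noise and subtracting $\omega\mu$ gives (A2). In the null case the label remains uniform and independent.

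**Step 2: weights on the frequencies.** Let $\Delta(y)=(1-|y-2|)\vee0$ be the triangular density on $[1,3]$, and put

$$
\nu(\omega)=\frac{\lambda}{w\omega}\,\Delta\Big(\frac1{w\omega}\Big).
$$

This function is supported on $[1/(3w),1/w]\subset[D,\Omega]$, and $\int\nu\le\lambda/w$. For $\xi>0$ define

$$
V(\xi)=\sum_{j\ge1}\frac1j\,\nu\Big(\frac\xi j\Big)=\frac{\lambda}{w\xi}\sum_{j\ge1}\Delta\Big(\frac j{w\xi}\Big).
$$

Thus $V(\xi)/\lambda$ is the trapezoidal approximation to $\int\Delta=1$ with mesh $1/(w\xi)$. A unit change of slope contributes an error of at most one eighth of the squared mesh. The slope changes of $\Delta$ have total size four, so $|V(\xi)-\lambda|\le\lambda/(2w^2\xi^2)$. Moreover $V(\xi)=0$ when $w\xi\le1/3$. Together these facts give $|V(\xi)-\lambda|\le5\lambda/(1+w^2\xi^2)$ for all $\xi>0$.

Consequently the function

$$
q(\xi)=\lambda\big(1-e^{-2\pi^2w^2\xi^2}\big)-V(\xi)
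$$

satisfies $|q(\xi)|\le\bar q(\xi):=6\lambda/(1+w^2\xi^2)$, where $\int_0^\infty\bar q=3\pi\lambda/w$. In particular,

$$
p_0:=1-\int\nu-2\int_D^\Omega\bar q=1-O(\sqrt\varepsilon)>0 .
$$

**Step 3: the sampler.** On $[D,\Omega]\times[0,1)$ define

$$
H(\omega,z)=\nu(\omega)\sum_{j\in\mathbb Z}\varphi_{\omega\varsigma}(z-j)+2\bar q(\omega)+2q(\omega)e^{-2\pi^2\varsigma^2\omega^2}\cos(2\pi z)+\frac{p_0}{\Omega-D}.
$$

This function is nonnegative, has integral one and is efficiently computable. It is bounded by some $H_{\max}$ that is polynomial in $d$. Draw $\omega$ uniformly from $[D,\Omega]$, obtain $(x,z)$ from Step 1, and output $x$ with probability $H(\omega,z)/H_{\max}$. Otherwise repeat.

In the null case the output is $N(0,I_D)$, and a round succeeds with probability $1/\{(\Omega-D)H_{\max}\}$.

In the planted case write $t=\langle u,x\rangle-\mu$. Averaging over $\zeta$ in (A2), and using $2\varsigma^2=\sigma^2$ and Poisson summation, gives

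$$
\begin{aligned}
\mathbb E_\zeta\sum_{j\in\mathbb Z}\varphi_{\omega\varsigma}(z-j)&=1+2\sum_{j\ge1}e^{-2\pi^2\sigma^2j^2\omega^2}\cos(2\pi j\omega t),\\
\mathbb E_\zeta\cos(2\pi z)&=e^{-2\pi^2\varsigma^2\omega^2}\cos(2\pi\omega t).
\end{aligned}
$$

Integrate over $\omega$, substituting $\xi=j\omega$ in the $j$th term of the absolutely convergent series. This gives $\int_D^\Omega\mathbb E_\zeta H(\omega,z)\,d\omega=1+f(t)$, where

$$
f(t)=2\int_D^\infty\big\{V(\xi)+q(\xi)\mathbf 1(\xi\le\Omega)\big\}\,e^{-2\pi^2\sigma^2\xi^2}\cos(2\pi\xi t)\,d\xi .
$$

Now $V(\xi)+q(\xi)=\lambda(1-e^{-2\pi^2w^2\xi^2})$, and $\varphi_\sigma(t)=2\int_0^\infty e^{-2\pi^2\sigma^2\xi^2}\cos(2\pi\xi t)\,d\xi$. Therefore

$$
f(t)=\lambda\varphi_\sigma(t)-\lambda\varphi_{\sqrt{\sigma^2+w^2}}(t)+E(t). \tag{A3}
$$

The remainder $E$ comes from the ranges $\xi<D$ and $\xi>\Omega$, and satisfies

$$
\sup_t|E(t)|\le2\lambda\int_0^D2\pi^2w^2\xi^2\,d\xi+2e^{-2\pi^2d^2}\int_0^\infty\bar q=o(\varepsilon).
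$$

The second term of (A3) is nonpositive and has size at most $\lambda/w$. Hence, uniformly in $y$,

$$
\varepsilon L(y)-O(\sqrt\varepsilon)\le f(y-\mu)\le\varepsilon L(y)+o(\varepsilon). \tag{A4}
$$

By (A3), the normalizing constant is

$$
N_0=\int\varphi(y)\{1+f(y-\mu)\}\,dy
=1+\lambda\big\{\varphi_{\sqrt{1+\sigma^2}}(\mu)-\varphi_{\sqrt{1+\sigma^2+w^2}}(\mu)\big\}+o(\varepsilon)=1+o(\varepsilon).
$$

In the planted case a round thus succeeds with probability $N_0/\{(\Omega-D)H_{\max}\}$. The output has density $\{1+f(\langle u,x\rangle-\mu)\}/N_0$ with respect to $N(0,I_D)$. In both cases, stopping all loops after polynomially many rounds causes only an exponentially small error.

**Step 4: the reference data are indistinguishable.** Given $(W,v)$ as in (5), define $P_0'$ by

$$
\frac{dP_0'}{dP_0}(x)=\frac{1+f(\langle v,x-W\rangle-\mu)}{N_0}.
$$

Run the sampler $K$ times. Append $d-D$ independent standard Gaussian coordinates to each output, apply one common uniformly random rotation of $\mathbb R^d$, and add one common $W$. The result is a reference group with inlier law $P_0$ in the null case, and with inlier law $P_0'$ in the planted case.

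By Assumption 2.1, every efficient test on one reference group has advantage $d^{-\omega(1)}$. Replacing the $n$ groups one at a time shows that the advantage on the whole reference set is at most $n\,d^{-\omega(1)}=o(1)$.

**Step 5: masking.** Let $\rho=(1+\eta)\varepsilon$ and $y=\langle v,x-W\rangle$. Then

$$
(1-\rho)\frac{dP_0'}{dG}(x)=\frac{1-\rho}{N_0}\cdot\frac{1+f(y-\mu)}{1-\varepsilon+\varepsilon L(y)},
\qquad\frac{1-\rho}{N_0}=1-(1+\eta)\varepsilon+o(\varepsilon).
$$

The upper bound in (A4) gives

$$
\frac{1-\rho}{N_0}\{1+f(y-\mu)\}\le1-(1+\eta)\varepsilon+o(\varepsilon)+\varepsilon L(y)\le1-\varepsilon+\varepsilon L(y).
$$

The lower bound gives $1+f(y-\mu)\ge\{1-O(\sqrt\varepsilon)\}\{1-\varepsilon+\varepsilon L(y)\}$. Thus (3) holds with $\delta=O(\sqrt\varepsilon)$, and Lemma 2.2 completes the proof. $\square$

### A.4 Proof of Theorem 3.2

The regime (7) implies $\varepsilon=k^{-o(1)}$ and $\theta/\log k\to\infty$.

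*Proof of (i) and (ii).* Let $\hat S$ consist of the $k$ coordinates with the largest sample means in the group, and put $\hat v=\mathbf 1_{\hat S}/\sqrt k$. Let $\psi(z)$ consist of the units with $\langle\hat v,z_j\rangle\ge\theta/2$, keeping the first $s=\lceil\varepsilon K\rceil$ if there are more.

In a test group, the outliers shift each sample mean in $S$ by $(1+o_P(1))\varepsilon\theta/\sqrt k$, which is of order $k^{-1/2-o(1)}$. The largest noise term is $O_P(\sqrt{\log d/K})$. For $c>1$ it follows that $\hat S=S$ with probability tending to one. Since $\theta/\log k\to\infty$, all outliers in the group satisfy $\langle v,X\rangle\ge\theta/2$ with probability tending to one. This proves the second part of (2).

For a group $y$ write $\hat\Sigma=K^{-1}\sum_jy_jy_j^\top$, and define

$$
\Gamma_1(y)=\max_{|S'|=k}\frac{\mathbf 1_{S'}^\top\hat\Sigma\,\mathbf 1_{S'}}k,\qquad
\Gamma_2(y)=1+k\max_{p,p'}|(\hat\Sigma-I_d)_{pp'}|\ \ge\ \Gamma_1(y).
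$$

For any $k$-subset $S'$, at most $4K\Gamma_1(y)/\theta^2$ units satisfy $\langle\mathbf 1_{S'},y_j\rangle/\sqrt k\ge\theta/2$. Hence $g^{(l)}=s\wedge(4K\Gamma_l/\theta^2)$ is a certificate for $l=1,2$, and $g^{(2)}$ is efficient.

For a reference group, Bernstein's inequality and a union bound give, when $c>1$,

$$
\mathbb E\,\Gamma_1\le1+C\sqrt{k\log d/K},\qquad\mathbb E\,\Gamma_2\le1+Ck\sqrt{\log d/K}.
$$

Thus $\mathbb E\,g^{(l)}=O(K/\theta^2)=o(s)$ for $l=1$ when $c>1$, and for $l=2$ when $c>2$. Lemma 2.1 applies. $\square$

*Proof of (iii).* **Step 1: masking.** Let $\gamma=\varepsilon\theta\log k\to0$, and let $\mathrm{clip}(t)$ be the projection of $t$ onto $[-\log k,\log k]$. Let $\tilde\varphi$ be the probability density proportional to $\varphi(t)\exp\{-\varepsilon\theta\,\mathrm{clip}(t)\}$. Then $e^{-2\gamma}\le\tilde\varphi/\varphi\le e^{2\gamma}$.

Let $P_0'$ have density $(1-\varepsilon)\tilde\varphi(t)+\varepsilon\tilde\varphi(t-\theta)$ along $v$, and an independent standard Gaussian component on $v^\perp$. Then $e^{-2\gamma}G\le P_0'\le e^{2\gamma}G$. So (3) holds with $\rho=1-e^{-2\gamma}\le2\gamma$ and $\delta=1-e^{-4\gamma}$.

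The densities $\tilde\varphi$ and $\varphi(\cdot+\varepsilon\theta)$ are proportional on $[-\log k,\log k]$, and each has mass $k^{-\omega(1)}$ outside that interval. Hence $P_0'$ is within total variation $k^{-\omega(1)}$ of the law of

$$
(J-\varepsilon)\theta v+U,\qquad J\sim\mathrm{Bernoulli}(\varepsilon),\quad U\sim N(0,I_d)\text{ independent}. \tag{A5}
$$

It remains to show that $n$ groups drawn from (A5), each with its own $v$, are indistinguishable from standard Gaussian groups.

**Step 2: from bits to Gaussians.** Fix $c'\in(c/2,1)$, and set $B=\lceil k^{c'}\rceil$ and $\kappa=\lceil B/\log k\rceil$. Assumption 2.2 applies, and $\kappa B\ge nK$ for large $k$.

Let $\lambda=1/\log k$. In the manner of Ma & Wu (2015), replace each entry equal to one by a draw from $N(\lambda,1)$. Replace each entry equal to zero by a draw from the density proportional to $\{2\varphi(t)-\varphi(t-\lambda)\}\vee0$, which can be sampled by rejection from $\varphi$.

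The truncation affects only $t>(\log2)/\lambda$, so a fair bit becomes $N(0,1)$ up to total variation $k^{-\omega(1)}$. Up to a total error of the same order, we obtain a standard Gaussian matrix. In the planted case, $\tau v^\top$ is added to one row of each block, where $\tau=\lambda\sqrt k$.

**Step 3: spreading the planted rows.** For each block $T\in\mathbb R^{B\times d}$, draw a new $B\times B$ matrix $(J_{pp'})$ of independent $\mathrm{Bernoulli}(\varepsilon)$ entries. Put $M_{pp'}=(\theta/\tau)(J_{pp'}-\varepsilon)$. With probability at least $1-2e^{-B}$,

$$
\|M\|\le C\theta\sqrt B/\tau\le1
$$

(Vershynin, 2018, Theorem 4.4.5). On this event output $MT+(I_B-MM^\top)^{1/2}T'$, where $T'$ is a fresh standard Gaussian matrix.

Given $M$, the noise in the output is standard Gaussian. If $p'$ is the planted row of the block, row $p$ of the output has mean $(J_{pp'}-\varepsilon)\theta v^\top$. Up to total variation $o(1)$, the $\kappa B$ output rows are therefore independent standard Gaussian vectors in the null case. In the planted case they are independent draws from (A5), given $v$.

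Form $n$ groups of $K$ rows, and apply an independent uniform permutation of the columns to each group. This makes the supports independent and uniform. By Assumption 2.2, every efficient test between the two reference sets has advantage $o(1)$. Lemma 2.2 completes the proof. $\square$

### A.5 Proof of Theorem 4.1

*Proof.* Write $Q(\Pi')=\mathbb E_{\Pi'}|\psi(Z)\cap A|/\mathbb E_{\Pi'}|\psi(Z)|$.

(i) Choose $\alpha^*<\alpha_1<\alpha_2<\alpha$. In dimension $d$, call a model in $\mathfrak M(\rho)$ *$c$-close* if no circuit of size $d^c$ distinguishes it from $\Pi$ with advantage greater than $d^{-c}$, on either $Y$ or $Z$.

We claim that for some $c$ and all large $d$, every $c$-close model $\Pi'$ satisfies

$$
\mathbb E_{\Pi'}|\psi(Z)|\ge1/2\qquad\text{and}\qquad Q(\Pi')\le\alpha_1 .
$$

The first inequality holds for all large $c$, because each indicator $\mathbf 1\{j\in\psi(z)\}$ is an efficient test. Suppose the second failed for infinitely many $d$, for every large integer $c$. We could then choose increasing dimensions $d_c$ and $c$-close models in dimension $d_c$ with $Q>\alpha_1$. Using $\Pi$ in all other dimensions would give $\Pi'\approx\Pi$ with $\limsup Q(\Pi')\ge\alpha_1>\alpha^*$. This contradiction proves the claim.

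Fix such a $c$. Put $\delta=(\alpha_2-\alpha_1)/4$ and

$$
\mathfrak B=\big\{\Pi'\in\mathfrak M(\rho):\ \mathbb E_{\Pi'}\big[|\psi(Z)\cap A|-\alpha_2|\psi(Z)|\big]\ge-\delta\big\}.
$$

For a $c$-close model this expectation is at most $-2\delta$, so no member of $\mathfrak B$ is $c$-close. If $\mathfrak B$ is empty, take $g_0=g_1=0$ below.

Otherwise, let $\mathcal F$ be the finite set of functions of $(y,z)$ of the form $\pm T(y)$ or $\pm T(z)$, where $T$ is a Boolean circuit of size at most $d^c$. For every $\Pi'\in\mathfrak B$, some $F\in\mathcal F$ satisfies $\mathbb E_{\Pi'}F-\mathbb E_\Pi F\ge d^{-c}$.

The class $\mathfrak B$ is closed under mixtures, so its pairs of laws for $Y$ and $Z$ form a bounded convex set in finite dimensions. The minimax theorem, applied to the closure of this set, gives one convex combination $\bar F$ of members of $\mathcal F$ such that

$$
\mathbb E_{\Pi'}\bar F-\mathbb E_\Pi\bar F\ge d^{-c}\qquad\text{for all }\Pi'\in\mathfrak B .
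$$

Draw $O(d^{2c+1}K)$ members of $\mathcal F$ independently according to the weights of $\bar F$. By Hoeffding's inequality and a union bound over the $4^{dK}$ pairs $(y,z)$, some realization of their average is uniformly within $d^{-c}/4$ of $\bar F$. This average has the form $g_0(y)+g_1(z)$, where $g_0$ and $g_1$ are efficient and take values in $[-1,1]$. Its mean under every $\Pi'\in\mathfrak B$ exceeds its mean under $\Pi$ by at least $d^{-c}/2$.

Take $t=\mathbb E_\Pi\{g_0(Y)+g_1(Z)\}+d^{-c}/4$. If $n\wedge m\ge d^C$ with $C$ large enough, Hoeffding's inequality gives three conclusions.

1. Under $\Pi$, the procedure outputs $\mathcal R_\psi$ with probability $1-o(1)$.
2. Uniformly over $\mathfrak B$, it outputs $\emptyset$ with probability $1-o(1)$.
3. Uniformly over $\mathfrak M(\rho)\setminus\mathfrak B$, we have $|\mathcal R_\psi\cap\mathcal H_0|\le\alpha_2|\mathcal R_\psi|$ with probability at least $1-\exp(-2m\delta^2/K^2)$.

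Its FDR is therefore at most $\alpha_2+o(1)$ uniformly over $\mathfrak M(\rho)$, which is below $\alpha$ for large $d$.

(ii) Choose $\Pi'\in\mathfrak M(\rho)$ with $\Pi'\approx\Pi$ and $\limsup Q(\Pi')>\alpha$. Suppose that $\mathcal R$ is an efficient calibration. Replacing the groups one at a time, with the other groups hard-wired, shows that the full datasets under $\Pi$ and $\Pi'$ are indistinguishable. The event $\{\mathcal R=\mathcal R_\psi\}$ can be checked efficiently, so its probability also tends to one under $\Pi'$.

Under $\Pi'$, the averages $|\mathcal R_\psi\cap\mathcal H_0|/m$ and $|\mathcal R_\psi|/m$ have variances at most $K^2/m\to0$. The second has mean at least $1-o(1)$. Hence $\mathrm{FDR}_{\Pi'}(\mathcal R)=Q(\Pi')+o(1)$, which exceeds $\alpha$ for infinitely many $d$. This contradicts the validity of $\mathcal R$. $\square$
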